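\documentclass[10pt,twocolumn,letterpaper]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{proofsketch}{Proof Sketch}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\RA}{RA}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Learn}{\mathcal{L}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}

\title{A Counting Proof of No Free Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{No Free Robustness} theorem of Prach and Lampert exhibits classification problems that have a perfectly robust classifier and are trivial to learn accurately, but on which no learner reaches $51\%$ average robust accuracy without exponentially many examples. Their proof reduces robust learning to predicting a random function at a random test point. We give a simpler proof that counts directly. Each problem has a twin that overlaps it only in the training set, and one inequality between sizes of sets shows that no classifier can do well on both. The dimension, the perturbation radii and the constants are those of the original proof. The same count also gives the exact performance of the best learner.
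\end{abstract}

\section{Introduction}

Accurate image classifiers can often be fooled by very small changes to their input~\cite{szegedy}. Among the proposed reasons are a conflict between accuracy and robustness~\cite{tsipras}, limited model capacity~\cite{nakkiran}, limited computation~\cite{bubeck} and a shortage of data~\cite{schmidt}.

Prach and Lampert~\cite{prach} showed that a shortage of data can be the whole reason, even when standard learning needs no data at all. Their argument follows the \emph{No Free Lunch} theorem. It fixes an attack, writes the error as an expectation over a labeling function, a training set and a test point, and reorders the sampling so that the labeling comes last. It then distinguishes seen from unseen test points, with a union bound for the former and an independence argument for the latter.

We keep their family of problems and replace this analysis by two observations about finite sets. All problems in the family consist of half of the vertices of one thin box, whose labels are fixed once and for all.

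\paragraph{Insight 1: A classifier is robustly correct on at most half of the box.}
The two ends of a short edge are close together and have opposite labels, so one of them is always lost.

\paragraph{Insight 2: Two almost disjoint problems have to share that half.}
If we move every point outside the training set across its short edge, we get a second problem. It produces the same training set with the same probability, and so receives the same classifier.

\medskip
After fixing notation, we turn these observations into a complete proof and show that the count is tight. We then compare it with earlier arguments.

\section{Background \& notation}

\subsection{Robust accuracy}
A \emph{classifier} is any function $f:\mathbb{R}^d\to\{\pm1\}$. It is \emph{robustly correct} with radius $\epsilon$ at a point $x$ with label $y$ if $f(\tilde x)=y$ whenever $\|\tilde x-x\|_2\le\epsilon$.

Each of our classification problems is the uniform distribution on a finite set $\D$ of labeled points, and we use the same symbol for the set and the distribution. The \emph{robust accuracy} $\RA_\epsilon(f,\D)$ is the fraction of points of $\D$ at which $f$ is robustly correct. For $\epsilon=0$ it is the usual test accuracy. We set $\sign(0)=+1$.

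\subsection{Learning algorithms}
A \emph{training set} $S$ consists of $n$ independent draws from $\D$, so it is a uniformly chosen sequence in $\D^n$. A \emph{learning algorithm} $\Learn$ is any map from training sets to classifiers. Our bounds also cover randomized algorithms, since they hold for each value of the random seed.

\section{No Free Robustness follows by counting}
\label{sec:theory}

We state Theorem~1 of~\cite{prach} together with the dimension, the radii and the bound that its original proof provides.

\begin{theorem}[No Free Robustness~\cite{prach}]
\label{thm:main}
Let $n\ge1$, $0<\delta<1$ and $d=\lceil\log_2 n\rceil+7$. There is a finite family $\F$ of binary classification problems on $[-1,1]^d$ with these properties:
\begin{enumerate}
\item Each $\D\in\F$ has a classifier whose robust accuracy is $100\%$ at every radius $\epsilon<1$.
\item Some learning algorithm returns a linear classifier with $100\%$ test accuracy on every $\D\in\F$, whatever the training set.
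\item For every learning algorithm $\Learn$ and every radius $\epsilon\ge\delta$, the average of $\RA_\epsilon(\Learn(S),\D)$ over uniform $\D\in\F$ and $S\in\D^n$ is at most $\frac12+\frac{n}{2^d}<51\%$.
\end{enumerate}
\end{theorem}

\begin{proof}
We describe the family and then check the three statements.

\paragraph{Defining $\F$.}
Give each vertex $x$ of the box $\{\pm1\}^{d-1}\times\{\pm\delta\}$ the label $\sign(x_d)$. The vertices split into $m=2^{d-1}$ \emph{short edges}, that is, pairs that differ only in the last coordinate. Let $\F$ consist of all sets that contain exactly one end of each short edge.

\paragraph{Proof of statement 1.}
The signs of the first $d-1$ coordinates of an input name a short edge. Predict the label of the end of this edge that lies in $\D$. Perturbing a vertex by less than $1$ changes none of these signs.

\paragraph{Proof of statement 2.}
Always return $x\mapsto\sign(x_d)$.

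\paragraph{Proof of statement 3.}
Call $(\D,S)$ a \emph{run} if $\D\in\F$ and $S\in\D^n$. All runs are equally likely, since every $\D$ has $m$ points. Given a run, form $\D'$ from $\D$ by moving every point that does not occur in $S$ to the other end of its short edge. Then $(\D',S)$ is another run, and repeating the move restores $\D$. So the runs split into pairs of \emph{twins}.

Twins receive the same classifier $\Learn(S)$. Let $R$ be the set of vertices of the box at which it is robustly correct. The ends of a short edge have opposite labels and are both within $\epsilon$ of its midpoint, so $|R|\le m$. Since $\D$ and $\D'$ share only the points of $S$,
\begin{equation}
\label{eq:count}
\begin{split}
|R\cap\D|+|R\cap\D'| &\le |R|+|\D\cap\D'|\\
&\le m+n.
\end{split}
\end{equation}
Divide by $2m$. The average robust accuracy over each pair of twins, and hence over all runs, is at most $\frac12+\frac{n}{2^d}\le\frac12+\frac1{128}<51\%$.
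\end{proof}

\begin{table}[t]
\centering
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|cccccccc}
\toprule
Short edge & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
Met by $S$ & & $\bullet$ & & & $\bullet$ & & &\\
\midrule
End in $\D$  & $+$ & $-$ & $-$ & $+$ & $+$ & $-$ & $+$ & $-$\\
End in $\D'$ & $-$ & $-$ & $+$ & $-$ & $+$ & $+$ & $-$ & $+$\\
End in $R$   & $+$ & $-$ & $+$ & $+$ & $+$ & $-$ & $-$ & $-$\\
\bottomrule
\end{tabular}
\caption{Twins in a small box, with $m=8$ and $n=2$. The classifier is robustly correct at $6$ points of $\D$ and $4$ points of $\D'$, which makes $m+n$ in total.}
\label{tab:twins}
\end{table}

Table~\ref{tab:twins} illustrates the count. The proof is unchanged for any $L_p$ norm with $1\le p\le\infty$. Also, because~\eqref{eq:count} holds for every pair of twins, each learner stays below $51\%$ with probability at least $\frac12$, and not only on average.

The shorter argument costs no precision. Once repeated training points are counted only once, a learner that memorizes its data matches the bound.

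\begin{theorem}
\label{thm:exact}
Let $\F$ be the family above in any dimension $d$ with $m=2^{d-1}>n$, and let $\delta\le\epsilon<1$. The largest average robust accuracy that a learning algorithm attains from $n$ examples is exactly
\[
1-\frac12\Big(1-\frac1m\Big)^n.
\]
\end{theorem}

\begin{proofsketch}
If $S$ has $k$ distinct points, the bound in~\eqref{eq:count} improves to $m+k$, and memorizing $S$ gives equality. It remains to average $k$.
\end{proofsketch}

The details are in Appendix~\ref{sec:exact}. Theorem~\ref{thm:main} does not depend on them.

\section{Related work}

The closest work is that of Prach and Lampert~\cite{prach}, to whom Theorem~\ref{thm:main} is due. Our \textbf{family of problems} is theirs, written in terms of subsets instead of Boolean functions. The construction has earlier roots. Bubeck, Price and Razenshteyn~\cite{bubeck} append a small coordinate that reveals the label. Nakkiran~\cite[Construction~2]{nakkiran} does this for a hard function on the hypercube, to bound the running time of robust classifiers from below. Li et al.~\cite[Theorem~4.3]{li} use a grid version, and a different counting argument, to bound the size of robust networks from below.

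The shortest earlier route to statement~3 that we know is to set the last coordinate to zero and then run a proof of the \textbf{No Free Lunch theorem}. This is the route of~\cite{prach}, and textbooks offer two versions of its second step. One draws the labels at random and uses that an unseen label is independent of the training set~\cite[Theorem~9.1]{hazan}. The other pairs labelings that differ only at the test point~\cite[Theorem~5.1]{ssbd}, so it needs a separate pairing for each test point. Both rearrange the averages until the training inputs and one test point are fixed, and both have to set aside the case that this point was seen.

In our proof a single pairing serves the whole distribution. There is no test point, and so there is no reordering of the sampling, no case distinction and no conditional independence to check. The attack and the union bound of~\cite{prach} shrink to the two estimates $|R|\le m$ and $|\D\cap\D'|\le n$. The earlier proofs are elementary too, and they rest on the same symmetry of the family. What we save are the steps needed to bring that symmetry to bear.

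The idea of \textbf{reversing everything unobserved} is old, and we do not claim it. It underlies Goodman's predicate ``grue''~\cite{goodman}. The resulting balance between successes and failures off the training set is the subject of the theorems of Schaffer~\cite{schaffer} and Wolpert~\cite{wolpert}. Our contribution is to apply this reversal to the supports of the problems, so that the robust lower bound becomes the single inequality~\eqref{eq:count}.

Other results on \textbf{robust generalization} include the polynomial gap between standard and robust learning of Schmidt et al.~\cite{schmidt}. Oppositely labeled points with overlapping perturbation sets, like the ends of our short edges, underlie the robust shattering dimension of Montasser, Hanneke and Srebro~\cite{montasser} and their lower bounds in terms of it. Hanneke and Shaeiri~\cite{hanneke} show that a class of finite VC dimension can be learned robustly at the ordinary PAC rates. This is consistent with Theorem~\ref{thm:main}: a class that contains a perfectly robust classifier for every $\D\in\F$ shatters the $2^{d-1}$ midpoints of the short edges.

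\section{Conclusion}

We proved the No Free Robustness theorem, with its original parameters, from one pairing and one inequality. A classifier can protect only $m$ vertices of the box, and the learner has to divide them between two equally likely problems that have at most $n$ points in common. The same count identifies memorization as an optimal strategy on this family.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:exact}}
\label{sec:exact}

\begin{proof}
Consider twins $(\D,S)$ and $(\D',S)$, and let $k$ be the number of distinct points in $S$. Then $|\D\cap\D'|=k$, so the first line of~\eqref{eq:count} gives
\begin{equation}
\label{eq:sharp}
|R\cap\D|+|R\cap\D'|\le m+k
\end{equation}
for every learner.

Now let the learner return the following classifier. It finds the short edge named by the signs of the first $d-1$ coordinates of its input. If an end of this edge occurs in $S$, it predicts the label of that end, and otherwise it predicts $+1$. Because $\epsilon<1$, the set $R$ consists of the $k$ training points and the positive ends of the other $m-k$ short edges. Each training point lies in both $\D$ and $\D'$, and each of those positive ends lies in exactly one of them. So~\eqref{eq:sharp} is an equality for all twins.

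The best average robust accuracy is therefore $\frac12+\frac{\mathbb{E}[k]}{2m}$. Each of the $m$ points of $\D$ is absent from $S$ with probability $(1-\frac1m)^n$, so $\mathbb{E}[k]=m\big(1-(1-\frac1m)^n\big)$. Substituting gives the claim.
\end{proof}

In particular, the constant $7$ in Theorem~\ref{thm:main} cannot be lowered to $6$ for this family. If $n$ is a power of two and $d=\log_2 n+6$, then $m=32n$, and memorization attains at least $1-\frac12e^{-1/32}>51\%$.

\end{document}
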